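\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ReLU}{ReLU}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Two-Point Proof of the Simplex Certificate for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small change to the input of a neural network can change its prediction. For ReLU networks of any depth, the simplex certificate of Singla and Feizi is a closed-form lower bound on the size of such a change. Existing proofs construct a polyhedron on which the network is affine, measure the distance to its boundary, and then treat two cases. In this paper, we prove the same bound by evaluating the network at two points, the input and an adversarial example, and applying the Cauchy--Schwarz inequality once, in the first layer where their signs differ. The proof uses no polyhedron, no continuity and no earlier result. We also derive Singla and Feizi's second bound, the decision boundary certificate, from the standard Lipschitz bound.
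\end{abstract}

\section{Introduction}\label{sec:intro}

Accurate classifiers can often be fooled by perturbations that are too small to see \cite{szegedy}. The failure of one attack says little about the next, so one would like a \emph{certificate}: a radius around an input $\bu$ within which no attack can succeed.

Singla and Feizi \cite{sf} give two certificates for ReLU networks. Their main result, the simplex certificate, holds at every depth. The same bound was obtained slightly earlier by Croce, Andriushchenko and Hein \cite{cah}. Both papers begin by describing the set of all inputs that turn on the same neurons as $\bu$. The inequality to be proved, however, involves only $\bu$ and one adversarial example $\bv$. In this work, we show that it is enough to compare these two points.

\begin{itemize}
\item \textbf{The Simplex Certificate} \cite[Theorem 3]{sf}\textbf{:} Regard the differences of logits as a last layer of neurons. Some neuron then has different signs at $\bu$ and $\bv$. Choose such a neuron $z$ in the earliest possible layer. Both inputs have passed through the same ReLU gates up to that layer, so $z(\bu)$ and $z(\bv)$ are values of one affine function $\mathbf{c}\bx+d$, which is determined by the gates of $\bu$. Since the signs differ,
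\[
|z(\bu)|\le|z(\bu)-z(\bv)|\le\|\mathbf{c}\|_2\,\|\bu-\bv\|_2 .
\]
The certificate is the minimum of $|z(\bu)|/\|\mathbf{c}\|_2$ over the neurons, so it is at most $\|\bu-\bv\|_2$. The precise statement is in Section~\ref{sec:simplex}.

\item \textbf{The Decision Boundary Certificate} \cite[Theorem 4]{sf}\textbf{:} This bound for two-layer networks involves a minimum over all relaxed activation patterns. The pattern of $\bu$ is one candidate, and its value is the familiar ratio of a margin to a Lipschitz constant. That ratio is already a certificate. The precise statement is in Section~\ref{sec:boundary}.
\end{itemize}

Appendix~\ref{app:proofs} contains the proofs, which rely only on the definitions below.

\section{Background and related work}\label{sec:related}

\subsection{Activation Regions}
Fixing the gates of a ReLU network makes it affine, and the inputs that share an activation pattern form a convex region \cite{raghu,hr}. Explicit inequalities for this region appear in \cite[Section 2]{cah}, \cite[Lemma 2]{laj} and \cite[Theorems 1 and 2]{sf}. Lim, Urtasun and Yumer \cite{luy} arrange regions in a hierarchy according to their patterns in the first few layers. The fact underlying that hierarchy, that the earlier gates determine the affine formula for the next layer, is the only property of the network used in our main proof.

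\subsection{Certificates from Local Linearity}
The closest earlier work, and the simplest earlier proof we know, is \cite[Lemmas 3.1 and 3.2, Theorem 3.1]{cah}. It treats all $\ell_p$ norms. It also shows that the bound is attained when the affine decision boundary is at least as close as the boundary of the region; that supplement is not part of the theorem of \cite{sf}, and we do not reprove it. Lee, Alvarez-Melis and Jaakkola \cite[Proposition 6]{laj} obtain the radius on which the pattern is constant from the polyhedral description. Etmann et al.\ \cite[Lemma 1]{etmann} compute the robustness under the assumption that the network is affine on a large enough ball. Lanzillotta and Hofmann \cite[Proposition 31]{lh} give a related radius for perturbations of the weights, using induction over layers on a sign-preserving region. Larger certificates can be found by searching neighboring regions \cite{jld,luy,fgp}.

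\subsection{Margins and Lipschitz Bounds}
Absorbing differences of logits into the last layer is a standard device in verification \cite{weng,bunel}. It is also standard to bound a Lipschitz constant by a product of spectral norms \cite{szegedy} and to divide a margin by such a constant \cite{ha}; see \cite[Section 5]{rsl} for the two-layer case. We claim neither these devices nor the certificates as new. Our contribution is the two-point proof.

\section{Frozen Layers of ReLU Networks}\label{sec:frozen}

In this section, we define the quantities that enter the certificates.

\subsection{Notation}
We write $[L]=\{1,\dots,L\}$. A subscript selects a row of a matrix or an entry of a vector, and $\|\cdot\|_2$ is the Euclidean or the spectral norm. A network with $M\ge2$ layers, of widths $N_1,\dots,N_M$, computes
\[
\bz^{(1)}(\bx)=\bW^{(1)}\bx+\bb^{(1)},\qquad
\bz^{(i+1)}(\bx)=\bW^{(i+1)}\ReLU\big(\bz^{(i)}(\bx)\big)+\bb^{(i+1)}
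\]
for $\bx\in\mathbf{R}^D$, where $\ReLU(t)=\max(0,t)$ acts entrywise. The vector of $K=N_M\ge2$ logits is $f=\bz^{(M)}$. The predicted class is the index of a largest logit.

\begin{definition}[Activation pattern]
For $i\in[M]$, let $\sigma^{(i)}_j(\bx)$ be $1$ if $\bz^{(i)}_j(\bx)\ge0$ and $0$ otherwise. An activation pattern $\theta$ is a list of vectors $\theta^{(i)}\in\{0,1\}^{N_i}$ for $i<M$. An input $\bx$ induces $\theta$ if $\sigma^{(i)}(\bx)=\theta^{(i)}$ for all $i<M$.
\end{definition}

In this notation the network reads
\begin{equation}\label{eq:true}
\bz^{(i+1)}(\bx)=\bW^{(i+1)}\diag\big(\sigma^{(i)}(\bx)\big)\,\bz^{(i)}(\bx)+\bb^{(i+1)} .
\end{equation}

\subsection{Freezing the Gates}

\begin{definition}[Frozen layers]
The frozen layers of a pattern $\theta$ are the affine maps $\ell^{(i)}(\bx)=\bC^{(i)}\bx+\bd^{(i)}$ given by $\ell^{(1)}=\bz^{(1)}$ and
\begin{equation}\label{eq:frozen}
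\ell^{(i+1)}(\bx)=\bW^{(i+1)}\diag\big(\theta^{(i)}\big)\,\ell^{(i)}(\bx)+\bb^{(i+1)} .
\end{equation}
We write $\bW^{(\theta)}\bx+\bb^{(\theta)}$ for $\ell^{(M)}(\bx)$, and $\bP^{(\theta)}\bx+\bq^{(\theta)}$ for the vector with entries $(2\theta^{(i)}_j-1)\,\ell^{(i)}_j(\bx)$, where $i<M$ and $j\in[N_i]$.
\end{definition}

This definition restates Algorithm 1 of \cite{sf}. The pairs $(\bC^{(i)},\bd^{(i)})$ are its iterates, and $(\bP^{(\theta)},\bq^{(\theta)})$ and $(\bW^{(\theta)},\bb^{(\theta)})$ are its outputs.

\section{Robustness Certificates from Two Points}\label{sec:certificates}

\begin{definition}[Adversarial example]
Let $\bu$ have predicted class $k$. A point $\bv$ is an adversarial example for $\bu$ if $f_j(\bv)\ge f_k(\bv)$ for some $j\ne k$.
\end{definition}

The closest adversarial example $\bu_0$ of \cite[Definition 4]{sf} satisfies $f_j(\bu_0)=f_k(\bu_0)$ for some $j\ne k$. Both theorems below therefore apply to $\bv=\bu_0$.

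\subsection{The Simplex Certificate}\label{sec:simplex}

\begin{theorem}[{\cite[Theorem 3]{sf}}]\label{thm:simplex}
Let $\bu$ have predicted class $k$ and induce the pattern $\theta$. Put
\[
P_{min}=\min_{i}\frac{|\bP^{(\theta)}_i\bu+\bq^{(\theta)}_i|}{\|\bP^{(\theta)}_i\|_2},
\qquad
d_{min}=\min_{j\ne k}\frac{|(\bW^{(\theta)}_j-\bW^{(\theta)}_k)\bu+\bb^{(\theta)}_j-\bb^{(\theta)}_k|}{\|\bW^{(\theta)}_j-\bW^{(\theta)}_k\|_2}.
\]
Then every adversarial example $\bv$ for $\bu$ satisfies
\[
\|\bu-\bv\|_2\ge\min(d_{min},P_{min}).
\]
\end{theorem}

Zero denominators are not discussed in \cite{sf}. We read such a ratio as $+\infty$, except that $0/0$ in $d_{min}$ is read as $0$. The exception is unavoidable: it occurs only when the top logit is tied at $\bu$, and then $\bu$ is its own adversarial example. Nothing is assumed about the weights, and neurons may vanish at $\bu$. The proof works unchanged for any norm on the inputs if the dual norm is used in the denominators.

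In \cite{sf}, the matrices in Theorem~\ref{thm:simplex} are interpreted as an activation region and a decision function. Our proof does not use this interpretation. For completeness, we note that it also follows by looking at a first disagreement.

\begin{proposition}[{\cite[Theorems 1 and 2]{sf}}]\label{prop:region}
An input $\bx$ induces a pattern $\theta$ if and only if $\bP^{(\theta)}\bx+\bq^{(\theta)}\ge0$, with strict inequality in the rows for which $\theta^{(i)}_j=0$. In that case $f(\bx)=\bW^{(\theta)}\bx+\bb^{(\theta)}$.
\end{proposition}

\subsection{The Decision Boundary Certificate}\label{sec:boundary}

For $M=2$, recursion \eqref{eq:frozen} gives
\begin{equation}\label{eq:two}
\bW^{(\theta)}=\bW^{(2)}\diag(\theta^{(1)})\bW^{(1)},\qquad
\bb^{(\theta)}=\bW^{(2)}\diag(\theta^{(1)})\bb^{(1)}+\bb^{(2)} .
\end{equation}
We use these formulas for all $\theta^{(1)}\in[0,1]^{N_1}$.

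\begin{theorem}\label{thm:boundary}
Let $M=2$, let $\bu$ have predicted class $k$, and suppose that the denominators $L_j=\|\bW^{(2)}_j-\bW^{(2)}_k\|_2\|\bW^{(1)}\|_2$, $j\ne k$, are nonzero.

(a) Every adversarial example $\bv$ for $\bu$ satisfies
\[
\|\bu-\bv\|_2\ \ge\ \min_{j\ne k}\frac{f_k(\bu)-f_j(\bu)}{L_j}
\ \ge\ \min_{j\ne k}\ \min_{\theta^{(1)}\in[0,1]^{N_1}}
\frac{|(\bW^{(\theta)}_j-\bW^{(\theta)}_k)\bu+\bb^{(\theta)}_j-\bb^{(\theta)}_k|}{L_j}.
\]

(b) $\bW^{(\theta)}$ and $\bb^{(\theta)}$ are affine in $\theta^{(1)}$, and each inner minimization is a convex problem.
\end{theorem}

Without its middle term, this is \cite[Theorem 4]{sf}. The middle term is the standard Lipschitz certificate, so the decision boundary certificate never exceeds that bound.

\section{Comparison with Earlier Proofs}\label{sec:comparison}

The proofs of Theorem~\ref{thm:simplex} in \cite{sf} and \cite{cah} are elementary, and they have the same four steps.
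\begin{enumerate}
\item Describe a polyhedron on which the network equals its frozen version (\cite[Theorems 1 and 2]{sf}; \cite[Section 2]{cah}, where $\bu$ is assumed not to lie on a boundary between regions).
\item Express the distance to the boundary of the polyhedron through distances to hyperplanes (\cite[proof of Theorem 3, Case 2]{sf}; \cite[Lemma 3.1]{cah}).
\item Treat the affine classifier inside the polyhedron (\cite[proof of Theorem 3, Case 1]{sf}; \cite[Lemma 3.2]{cah}).
\item Combine the two bounds by a case distinction.
\end{enumerate}
Step 1 has two directions. One says that equal gates give equal formulas, which is a matter of substitution. The other says that the frozen inequalities force the true gates, and it is needed to pass from ``$\bv$ has another pattern'' to ``$\bv$ lies beyond a hyperplane''. Our proof keeps the substitution. The choice of the first differing layer then supplies a separating affine function directly, so no region has to be described. Since hidden neurons and logits are treated alike, Steps 2--4 become the single inequality \eqref{eq:cs}.

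The hyperplane that this choice supplies need not even touch the polyhedron. For example, take $D=1$, $\bu=0$ and
\[
\bz^{(1)}=(x+2,\ x-2),\qquad
\bz^{(2)}=\ReLU(x+2)+\ReLU(x-2)-3,\qquad
f=\big(0,\ \ReLU(\bz^{(2)})-3\big).
\]
The frozen layers are $(x+2,\,x-2)$, $x-1$ and $(0,-3)$. The activation region is $[-2,1)$, the certificate is $1$, and the closest adversarial example is $\bv=3$. The geometric argument uses the endpoint $1$ of the region. Ours selects the neuron $x-2$ and gives $|\bu-\bv|\ge2$. The example also shows why the first differing layer is the one to choose. The output $f_2$ has different sign indicators at $0$ and $3$ as well, but its ratio is $+\infty$, which is not a valid bound.

\section{Conclusion and Future Work}

We proved the simplex certificate by comparing two forward passes up to their first disagreement. The argument never uses the continuity of the activation. It applies equally to any activation that is affine on each of $(-\infty,0)$ and $[0,\infty)$, with every neuron frozen to the piece used by $\bu$. The proof does not enlarge the certificate. It may be worth asking whether following the two passes beyond their first disagreement gives a larger closed-form bound at a similar cost.

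\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:simplex}}

Recursions \eqref{eq:true} and \eqref{eq:frozen} start from the same vector and perform the same operations for as long as their gates agree. That is, for any input $\bx$ and pattern $\theta$,
\begin{equation}\label{eq:agree}
\sigma^{(m)}(\bx)=\theta^{(m)}\ \text{ for all } m<i
\quad\Longrightarrow\quad
\bz^{(i)}(\bx)=\ell^{(i)}(\bx).
\end{equation}

Subtract row $k$ of $(\bW^{(M)},\bb^{(M)})$ from every row. This preserves the hidden layers and all differences of logits, true or frozen, so we may assume $f_k\equiv\ell^{(M)}_k\equiv0$. By definition, $\min(d_{min},P_{min})$ is now the least of the ratios
\[
|\ell^{(i)}_j(\bu)|\,/\,\|\bC^{(i)}_j\|_2,\qquad (i,j)\ne(M,k).
\]
We may also assume $f_j(\bu)<0$ for all $j\ne k$, since $\ell^{(M)}(\bu)=f(\bu)$ by \eqref{eq:agree} and a tie would give $d_{min}=0$.

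As $f_j(\bv)\ge0$ for some $j\ne k$, we have $\sigma^{(M)}(\bu)\ne\sigma^{(M)}(\bv)$. Choose $(i,j)$ with $\sigma^{(i)}_j(\bu)\ne\sigma^{(i)}_j(\bv)$ and $i$ as small as possible. This pair is not $(M,k)$, because $f_k\equiv0$. By minimality, \eqref{eq:agree} applies in layer $i$ to both $\bu$ and $\bv$, so exactly one of $\ell^{(i)}_j(\bu)$ and $\ell^{(i)}_j(\bv)$ is negative. Hence $\bC^{(i)}_j\ne0$ and, by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|\ell^{(i)}_j(\bu)|\ \le\ |\ell^{(i)}_j(\bu)-\ell^{(i)}_j(\bv)|\ =\ |\bC^{(i)}_j(\bu-\bv)|\ \le\ \|\bC^{(i)}_j\|_2\,\|\bu-\bv\|_2 .
\end{equation}
Thus one of the ratios is at most $\|\bu-\bv\|_2$. \qed

\subsection{Proof of Proposition \ref{prop:region}}

The stated inequalities say that, for $i<M$, we have $\ell^{(i)}_j(\bx)\ge0$ exactly when $\theta^{(i)}_j=1$. If $\bx$ induces $\theta$, then \eqref{eq:agree} gives $\bz^{(i)}(\bx)=\ell^{(i)}(\bx)$ for all $i\le M$, which yields the inequalities and the formula for $f(\bx)$. Otherwise, let $i<M$ be the first layer with $\sigma^{(i)}(\bx)\ne\theta^{(i)}$. Then $\bz^{(i)}(\bx)=\ell^{(i)}(\bx)$ by \eqref{eq:agree}, so an inequality of layer $i$ fails. \qed

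\subsection{Proof of Theorem \ref{thm:boundary}}

(a) Choose $j\ne k$ with $f_j(\bv)\ge f_k(\bv)$. Since $|\ReLU(s)-\ReLU(t)|\le|s-t|$,
\begin{align*}
f_k(\bu)-f_j(\bu)
&\le(f_k-f_j)(\bu)-(f_k-f_j)(\bv)\\
&=(\bW^{(2)}_k-\bW^{(2)}_j)\big(\ReLU(\bz^{(1)}(\bu))-\ReLU(\bz^{(1)}(\bv))\big)
\ \le\ L_j\|\bu-\bv\|_2 .
\end{align*}
This gives the first inequality. For the second, take $\theta^{(1)}=\sigma^{(1)}(\bu)$ in each inner minimum. Then $\bW^{(\theta)}\bu+\bb^{(\theta)}=f(\bu)$, so the numerator equals $f_k(\bu)-f_j(\bu)$.

(b) The expressions in \eqref{eq:two} are affine in $\theta^{(1)}$. Each inner problem therefore minimizes the absolute value of an affine function over a cube. \qed

\end{document}
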